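\documentclass[aps,pra,onecolumn]{revtex4-1}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ez}{\mathbb{E}_0}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\tO}{\tilde O}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\com}{\mathbf{1}_{+}}
\newcommand{\rare}{\mathbf{1}_{-}}
\newcommand{\txi}{\tilde\xi}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}

\begin{document}

\title{Universality of the Maximum Likelihood in Tomography of Typical Low-Rank Mixed States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Wilks theorem fails for rank-deficient quantum states. Scholten and Blume-Kohout derived an approximate replacement, whose leading term for a rank-$r$ state in dimension $d$ is $6rd$, by assuming that the Fisher information is isotropic and the number of samples is infinite. We prove that this leading term needs neither assumption. We treat rank-one measurements that satisfy two explicit spreading conditions. They include all 2-designs and randomly chosen local Pauli bases, whose anisotropy is exponential in the number of qubits. The state has Haar-random eigenvectors, rank $r\ge2$, and any spectrum whose nonzero eigenvalues are at least $d^{-o(1)}$. For every sample size $N\ge d^{1+c}$, with $c>0$ fixed, the loglikelihood ratio is $(6+o(1))rd$ with probability tending to one as $d\to\infty$. The constant depends on neither the measurement nor the spectrum. Under the same conditions, the infidelity of the maximum likelihood estimate is $(2+o(1))r\sqrt{d/(mN)}$, where $m$ is an explicit function of the spectrum alone. To leading order, maximum likelihood tomography of such states is therefore as accurate with single-qubit measurements as with Haar-random bases.
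\end{abstract}

\maketitle

Maximum likelihood (ML) is the standard way to turn tomographic data into a density matrix \cite{Hradil}. The height of the maximum is used to compare models and to set confidence regions \cite{BK}. Its location is the reported state, which is known to be biased by the constraint $\rho\ge0$ \cite{Schwemmer}. Both are hardest to predict for states of low rank, because those states lie on the boundary of state space.

Scholten and Blume-Kohout \cite{SBK} showed that the boundary changes the order of magnitude of the loglikelihood ratio, from $d^2$ to $rd$. They obtained a closed formula by replacing the Fisher information with a multiple of the identity. They also pointed out that this replacement is almost never exact, and observed in simulations that the formula tolerates a great deal of anisotropy. Their work leaves a basic question open: \emph{Is the formula a feature of the isotropic model, or a law that actual measurements obey at feasible sample sizes?} We show that its leading term is such a law, for typical mixed states of low rank and a broad class of measurements.

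Section \ref{sec:intro} reviews the problem and earlier work, and Section \ref{sec:aniso} describes how real measurements depart from isotropy. Section \ref{sec:main} states our results and works out the geometry of a measurement near a random state. Section \ref{sec:compute} uses that geometry to compute the loglikelihood ratio and the infidelity. Section \ref{sec:examples} checks the hypotheses for specific measurements and shows that some restrictions are unavoidable.

\section{Introduction - The Loglikelihood Ratio at the Boundary}
\label{sec:intro}

Suppose that $N$ copies of a rank-$r$ state $\rho_0$ on $\mathbb{C}^d$ are measured independently with one positive operator-valued measure (POVM). Let $\mathcal{L}$ be the likelihood, and let $\hat\rho$ be any maximizer of $\mathcal{L}$ over all $d\times d$ density matrices. We study the loglikelihood ratio
\begin{equation}
\lambda=2\log\frac{\mathcal{L}(\hat\rho)}{\mathcal{L}(\rho_0)}
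\end{equation}
and the fidelity $F(\rho_0,\hat\rho)=\|\sqrt{\rho_0}\sqrt{\hat\rho}\|_1^2$.

For a regular, informationally complete measurement and $r=d$, the Wilks theorem \cite{Wilks} says that $\lambda$ tends to a $\chi^2_{d^2-1}$ variable as $N\to\infty$. For $r<d$, the limit is the squared length of the projection of a Gaussian vector onto the tangent cone at $\rho_0$, in the Fisher metric \cite{Chernoff,SBK}. Its mean is the statistical dimension of that cone \cite{ALMT}. Much is known about limits of this form \cite{HSS,Concordet}, but the mean depends on the metric and is rarely computable.

For the Hilbert-Schmidt metric, Ref.~\cite{SBK} splits the error matrix into an ``L'', which positivity does not affect, and a ``kite'', which it does. Approximating the spectrum of the kite by a semicircle gives, for $r\ll d$,
\begin{equation}
\label{eq:sbk}
\langle\lambda\rangle\approx rd\left[6-\frac{20}{7}\left(\frac{15\pi r}{2d}\right)^{2/5}+\cdots\right].
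\end{equation}
The L supplies $2rd$ of the leading term and the kite supplies $4rd$.

Acharya, Kypraios and Gu\c{t}\u{a} \cite{AKG} carried this method over to projected least squares with the uniform POVM, and singled out the general Fisher metric as the remaining difficulty for ML. Finite-sample error bounds for Pauli measurements are known for other estimators, up to constant or logarithmic factors \cite{GKKT,Grewal}. Universality is also known for the noiseless recovery thresholds of convex programs with independent random measurements \cite{OT,ASH}. None of these results determines $\lambda$ for a given POVM. The closest explanation of robustness to anisotropy that we know is that a linear map preserves the expected statistical dimension of a uniformly rotated cone \cite{ALW}. That requires a random rotation of the whole $d^2$-dimensional space of matrices, whereas a random state has only about $2rd$ random parameters.

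\section{Real Measurements and the Breakdown of Isotropy}
\label{sec:aniso}

A POVM with rank-one effects can be written as $aa^\dagger\,\nu(\mathrm{d}a)$, where $\nu$ is a probability measure on vectors with $|a|^2=d$ and $\int aa^\dagger\,\mathrm{d}\nu=1$. (Scalars stand for multiples of the identity.) We write $\nu[\cdot]$ for integration against $\nu$. For a matrix $X$ and a function $\psi$, let
\[
f_X(a)=a^\dagger Xa,\qquad M[\psi]=\nu[\psi\,aa^\dagger].
\]
The outcomes $a_1,\dots,a_N$ are independent, with density $q_0=f_{\rho_0}$ relative to $\nu$. The Fisher information is the quadratic form $X\mapsto\nu[f_X^2/q_0]$.

This form is anisotropic for two reasons. First, even with $q_0$ replaced by $1$ it equals $d\,\Tr[X\cC(X)]$, where
\[
\cC(X)=M[f_X]/d
\]
is the channel that measures and then prepares the observed state. For Pauli bases on $n$ qubits, the eigenvalues of $\cC$ on traceless matrices run from $1/3$ to $3^{-n}$. Second, when $r$ is small the density $q_0$ fluctuates strongly, and $1/q_0$ has a heavy tail.

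The limit $N\to\infty$ is a further obstacle. The Pauli measurement has $6^n$ outcomes, so with slightly more than $2^n$ samples almost none of them is ever seen. The usual Gaussian approximation to the counts is then unavailable.

We will need only two numbers associated with the POVM:
\begin{equation}
\beta=\text{largest eigenvalue of $\cC$ on traceless matrices},\qquad
\eps=\|\bT\|,\quad \bT=\frac1d\,\nu[aa^\dagger\otimes aa^\dagger].
\end{equation}
Here $\|\cdot\|$ is the operator norm. A single basis has $\beta=\eps=1$. Pauli bases have $\beta=1/3$ and $\eps=(2/3)^n\le d^{-0.58}$.

\section{A Null Theory Without Isotropy}
\label{sec:main}

\subsection{Definitions and Overview of Results}

All statements concern a sequence of problems with $d\to\infty$. The POVM, the rank, the spectrum and $N$ may depend on $d$.

\begin{mydef}[Well-spread measurement]
A sequence of rank-one POVMs is well spread if $\beta\le1-c$ and $\eps\le d^{-1/2-c}$ for some constant $c>0$.
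\end{mydef}

\begin{mydef}[Typical low-rank mixed state]
Let $r\ge2$, and let $p=\mathrm{diag}(p_1,\dots,p_r)$ have trace one and smallest entry $p_{\min}\ge d^{-o(1)}$. A typical state with spectrum $p$ is $\rho_0=VpV^\dagger$, where $V$ is a Haar-random $d\times r$ isometry. Its spectral constant is
\[
m=\int_0^\infty\prod_{b=1}^r\frac{1}{1+sp_b}\,\mathrm{d}s .
\]
\end{mydef}

This covers every fixed spectrum of rank at least two, and flat spectra whose rank is polynomial in the number of qubits. For a flat spectrum, $m=r/(r-1)$. Let $\Pi=VV^\dagger$ and $\Pi^\perp=1-\Pi$, and let $\Lambda(\rho)=\Tr(\Pi^\perp\rho)$ be the weight that $\rho$ places on the kernel of $\rho_0$.

\begin{thm}
\label{thm:main}
Let the POVM be well spread, let $\rho_0$ be a typical low-rank mixed state, and let $N\ge d^{1+c}$ for a constant $c>0$. Then, with probability tending to one over the state and the data,
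\begin{align}
\lambda&=(6+o(1))\,rd,\label{eq:mainlambda}\\
1-F(\rho_0,\hat\rho)=(1+o(1))\,\Lambda(\hat\rho)&=(2+o(1))\,r\sqrt{\frac{d}{mN}}.\label{eq:mainF}
\end{align}
\end{thm}

There is no upper limit on $N$ and no assumption on the condition number of the Fisher information. The estimator is not told the rank. In the order of limits used in Ref.~\cite{SBK}, we obtain the following.

\begin{cor}
\label{cor:mean}
Suppose in addition that the POVM is informationally complete and has finitely many outcomes. With probability tending to one over $\rho_0$, the $N\to\infty$ limiting distribution of $\lambda$ has mean $(6+o(1))rd$. For the loglikelihood ratio between states of rank at most $r$ and all states, the corresponding mean is $(4+o(1))rd$, in place of the Wilks value $(d-r)^2$.
\end{cor}

Two cancellations are responsible. The first, Equation \eqref{eq:h0}, removes the dependence of $\lambda$ on the spectrum. The second removes the dependence on the measurement. Let $\sigma^2=md$. In the isotropic picture, noise on the kernel has a semicircular spectrum with edge $2\sigma$, and it must be offset by $2\sigma$ times the identity. For a real measurement, the large eigenvalues of $\cC$ produce a low-rank operator $B$ on the kernel, with $0\le B\le\beta$, and the available offset drops to $2\sigma(1-B)$. However, fitting the L also absorbs some noise in these directions, leaving a variance of at most $\sigma^2(1-B^2)$. A bound from free probability, together with the identity
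\begin{equation}
\label{eq:identity}
(1-B)^2+(1-B^2)=2(1-B),
\end{equation}
shows that the reduced offset is still sufficient.

\subsection{Technical Details}

\subsubsection{Conventions and cited inequalities}

Decreasing $c$ if necessary, we use the same $c\in(0,1)$ in all hypotheses. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the norm of $L^2(\nu)$. Set
\[
K=(\log d)/p_{\min},\qquad \theta=\exp\big(-\sqrt{\log d\,\log K}\big).
\]
Then $r\le K$, $\theta=d^{-o(1)}$, and $\theta$ is eventually smaller than any fixed power of $1/K$. We use the following notation, with constants that may depend on $c$ and on quantities declared fixed.
\begin{itemize}
\item $x\lesssim y$ means $x\le K^{O(1)}y$, and $\tO(y)$ means a quantity bounded by $\theta^{-O(1)}y$.
\item $\vt$ denotes a number or matrix of norm at most $\theta^{c'}$ for some constant $c'>0$. It may change between occurrences. Thus $K^{O(1)}\vt=\vt$.
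\item A quantity is \emph{negligible} if it is at most $d^{-c'}$ for some constant $c'>0$. It remains negligible after multiplication by $\tO(1)$, and it is a $\vt$.
\end{itemize}
By hypothesis, $\eps^2d$ and $(d/N)(\log N)^{O(1)}$ are negligible. ``W.h.p.'' means with probability tending to one. Markov's inequality turns a bound of any of these types on an expected norm into a bound of the same type w.h.p. We use this without comment.

We need three published results. In each, matrix dimensions are at most $d^{O(1)}$.

\emph{Matrix Bernstein inequality} \cite{Tropp}. Let $Z_i$ be independent centered Hermitian matrices with $\|Z_i\|\le R$, and let $\sigma_0^2=\|\sum_i\E Z_i^2\|$. Then $(\E\|\sum_iZ_i\|^k)^{1/k}\lesssim\sigma_0+R$ for each fixed $k$.

\emph{Sharp edge bound.} Suppose also that $\sum_i\E(\Tr\,Z_iX)^2\le v_0^2\|X\|_F^2$ for all Hermitian $X$. For deterministic Hermitian $Z_0$ and $Y>0$, w.h.p.
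\begin{equation}
\label{eq:edge}
\lambda_{\max}\Big(Z_0+\sum_iZ_i\Big)\le\lambda_{\max}\Big(Z_0+Y^{-1}+\sum_i\E Z_iYZ_i\Big)
+O(\log d)\big(\sqrt{v_0\sigma_0}+R^{1/3}\sigma_0^{2/3}+R\big).
\end{equation}
This is the sharp concentration theorem of Brailovskaya and van Handel \cite[Sec.~2.3.2]{BvH}, which builds on Ref.~\cite{BBvH}, combined with Lehner's formula for the edge of the free model \cite{Lehner}.

\emph{Gaussian derivative bound.} Let $\Phi$ be a smooth matrix-valued function of a standard Gaussian vector. The Maurey-Pisier inequality \cite[Thm.~2.2]{Pisier} and the noncommutative Khintchine inequality \cite{Tropp} give
\begin{equation}
\label{eq:pisier}
\E\|\Phi-\E\Phi\|\lesssim\E\|\mathrm{row}(\partial_1\Phi,\partial_2\Phi,\dots)\|+\E\|\mathrm{column}(\partial_1\Phi,\partial_2\Phi,\dots)\|.
\end{equation}
We will iterate this bound, as is done for matrix chaoses \cite{HP}. Suppose that $\Phi$ and its derivatives of order below $k$ have mean zero. Then $\E\|\Phi\|$ is controlled by the expected norms of the \emph{flattenings} of the $k$th derivative, in which each derivative index joins either the row or the column index.

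\subsubsection{The measurement}

Let $F_0=1/\sqrt d,F_1,F_2,\dots$ be an orthonormal Hermitian eigenbasis of $\cC$, with eigenvalues $\beta_0=1$ and $0\le\beta_j\le\beta$ for $j\ge1$. Then $\bT=\sum_j\beta_jF_j\otimes F_j$. A partial trace of $\bT^2\le\eps\bT$ gives $\sum_j\beta_j^2F_j^2\le\eps$. Let $J=\{j\ge1:\beta_j\ge\theta^2\}$ and $J_0=J\cup\{0\}$. It follows that
\begin{equation}
\label{eq:slow}
\Big\|\sum_{j\in J_0}F_j^2\Big\|=\tO(\eps),\qquad |J_0|=\tO(\eps d),\qquad \sum_{j,l\in J_0}\|F_jF_l\|_F^2=\tO(\eps^2d).
\end{equation}
For unit vectors $x,x'$, the definitions and duality give
\begin{equation}
\label{eq:basic}
\begin{aligned}
\|f_X\|_2&\le\sqrt d\,\|X\|_F, &\qquad \|M[\psi]\|_F&\le\sqrt d\,\|\psi\|_2,\\
\nu\big[|a^\dagger x|^2|a^\dagger x'|^2\big]&\le\eps d, &\qquad \|M[\psi]\|&\le\sqrt{\eps d}\,\|\psi\|_2 .
\end{aligned}
\end{equation}

\subsubsection{The random state}

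Let $\Gamma$ be a $d\times r$ matrix of independent complex Gaussians of variance $1/d$, and take $V=\Gamma(\Gamma^\dagger\Gamma)^{-1/2}$. Define
\[
u(a)=\Gamma^\dagger a,\qquad q=u^\dagger pu .
\]
For each $a$, the vector $u$ is standard complex Gaussian. From now on, $\E$ averages over $\Gamma$, and $\Ez$ averages over the data with $\Gamma$ fixed. W.h.p., $\|\Gamma^\dagger\Gamma-1\|\lesssim d^{-1/2}$. Since $p_{\min}|u|^2\le q\le|u|^2$, both $q_0/q-1$ and $f_\Pi/|u|^2-1$ are then negligible, uniformly in $a$. Almost surely, $q_0>0$ for $\nu$-almost every $a$.

The variable $|u|^2$ has a gamma distribution with shape $r\ge2$. Therefore
\begin{equation}
\label{eq:moments}
1\le m=\E[1/q]\lesssim1,\qquad \E[q^{-3/2}+q^2]\lesssim1,\qquad \E[\mathbf{1}_{\{q\le2\theta\}}/q]\lesssim\theta .
\end{equation}
The upper bounds also hold w.h.p.\ with $\nu$ in place of $\E$.

Call a function $\psi(u)$ \emph{invariant} if it is unchanged by a global phase of $u$. We regard it as a function of $a$ through $u(a)$, and write $\Omega_\psi=\E[\psi\,uu^\dagger]$.

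\begin{lem}
\label{lem:cov}
For invariant $\psi$ and deterministic $g\in L^2(\nu)$,
\begin{enumerate}
\item[(a)] $\mathrm{Var}\,\nu[g\psi]\le\|g\|_2^2\,\E|\psi|^2/d$,
\item[(b)] $\E\|M[\psi]-\E\psi\|_F^2\le\eps d\,\E|\psi|^2$,
\item[(c)] $\E\|M[g\psi]\Gamma-M[g]\Gamma\Omega_\psi\|_F^2\le\eps\|g\|_2^2\,\E[|\psi|^2|u|^2]$.
\end{enumerate}
\end{lem}

\begin{proof}
Up to a phase, $u(a)$ and $u(a')$ have correlation $\varrho=|a^\dagger a'|/d$. By Mehler's formula, a Hermite component of degree $k$ contributes its squared norm times $\varrho^k$ to a covariance. The function $\psi-\E\psi$ has only components of degree at least two. The function $\psi u^\dagger-u^\dagger\Omega_\psi$ has only components of degree at least three, and the matrix in (c) is $\nu[g\,a(\psi u^\dagger-u^\dagger\Omega_\psi)]$. The left sides are therefore double integrals with kernels bounded by $\varrho^2$, $d^2\varrho^4$ and $d\varrho^4$, times the stated Gaussian moments. For every $a$, we have $\int\varrho^2\,\nu(\mathrm{d}a')=1/d$ and $\int\varrho^4\,\nu(\mathrm{d}a')\le\eps/d$. Schur's test completes the proof.
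\end{proof}

Put $V_j=\sqrt d\,F_j\Gamma$ for $j\in J_0$, so that $V_0=\Gamma$. The matrix $V_j^\dagger V_l$ has mean $\delta_{jl}$, and its entries have variance $\|F_jF_l\|_F^2$. By \eqref{eq:slow}, the Gram matrix of the block row $(V_j)_{j\in J_0}$ is w.h.p.\ negligibly far from the identity. Replace $V_0$ by $V$, project the other blocks onto the kernel, and take their joint polar factor. This gives an isometry $(U_j)_{j\in J_0}$, with $U_0=V$, at negligible operator-norm distance from $(V_j)$. The operator announced above is
\begin{equation}
B=\sum_{j\in J}\beta_jU_jU_j^\dagger .
\end{equation}
It acts on the kernel, satisfies $0\le B\le1-c$, and has rank $\tO(\eps d)$.

Let $\sL$ be the space of Hermitian matrices $\ell$ with $\Pi^\perp\ell\Pi^\perp=0$. This is the L of Ref.~\cite{SBK} together with the diagonal of the support. Its dimension is $D=2rd-r^2$. Every $\ell\in\sL$ has the form $\Gamma A^\dagger+A\Gamma^\dagger$, and we always choose $A$ with the least Frobenius norm. Adding $\Gamma$ times an anti-Hermitian matrix to $A$ does not change $\ell$, so this choice makes $\Gamma^\dagger A$ Hermitian.

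\begin{lem}
\label{lem:op}
(a) Let $\psi$ be real, smooth and invariant, with third derivatives $\tO(1)$ and $\E[|\psi|(1+|u|^2)]\lesssim1$. Then w.h.p.
\[
M[\psi]=\E\psi+\sum_{j\in J_0}\beta_jU_j(\Omega_\psi-\E\psi)U_j^\dagger+\vt .
\]
(b) W.h.p., $\nu[f_\ell^2]\ge c\|A\|_F^2$ for all $\ell\in\sL$.
\end{lem}

\begin{proof}
\emph{Step 1: Fourth moments.} View $\bT$ as the array $\bT_{1234}=\nu[a_1\bar a_2a_3\bar a_4]/d$, where numerals label index slots. It is symmetric under exchange of slots 2 and 4. Define $\bD$ by
\begin{equation}
\label{eq:wick}
\bT_{1234}=\sum_{j\in J_0}\beta_j(F_j)_{12}(F_j)_{34}+\sum_{j\in J_0}\beta_j(F_j)_{14}(F_j)_{32}+\bD_{1234}.
\end{equation}
We claim that $\bD$ has norm at most $2\theta^2$ whenever its slots are divided into nonempty sets of rows and columns.

For the division $12|34$, the difference between $\bT$ and the first sum has norm at most $\theta^2$. The second sum is a permutation of $\sum_{J_0}\beta_jF_j\otimes F_j^T$, which has norm $\tO(\eps)$ by Cauchy-Schwarz and \eqref{eq:slow}. The division $14|23$ is symmetric. For $13|24$, the array $\bT$ has norm $\eps$, and each sum has norm $\tO(\eps)$. With one slot against three, each of these three arrays has norm at most $\|\sum_j\beta_j^2F_j^2\|^{1/2}\le\sqrt\eps$. This proves the claim.

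Let $\gamma,\gamma'$ be columns of $\sqrt d\,\Gamma$, possibly equal. Contract any two slots of $\bD$ with them, conjugating in slots 1 and 3. The mean of the resulting matrix is zero or, up to transposition, $-\sum_{J_0}\beta_jF_j^2$. Two applications of \eqref{eq:pisier} show that its expected norm is $\lesssim\theta^2$. Moreover, $\E|\gamma^\dagger F_j\gamma'|^2=1$ for $j\in J$, so Cauchy-Schwarz and \eqref{eq:slow} give
\begin{equation}
\label{eq:direct}
\E\Big\|\sum_{j\in J}\beta_j(\gamma^\dagger F_j\gamma')F_j\Big\|=\tO(\eps\sqrt d).
\end{equation}
Both bounds hold w.h.p.\ for all $r^2$ pairs of columns at once.

\emph{Step 2: Part (a).} Let $C=\Omega_\psi-\E\psi$. The Hermite expansion of $\psi$ through degree two is $\psi_2=\E\psi+u^\dagger Cu-\Tr\,C$. With $X=\Gamma C\Gamma^\dagger$, Step 1 gives
\[
M[u^\dagger Cu]=d\sum_{j\in J_0}\beta_j\big[\Tr(XF_j)F_j+F_jXF_j\big]+\vt=\Tr\,C+\sum_{j\in J_0}\beta_jV_jCV_j^\dagger+\vt .
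\]
So $M[\psi_2]$ has the required form.

The remainder $\Phi=M[\psi-\psi_2]$ and its first two derivatives with respect to $\sqrt d\,\Gamma$ have mean zero. Write $\hat a=a/\sqrt d$. In complex coordinates, each flattening of the third derivative consists of eight blocks of the form $\nu[xy^\dagger\otimes\Psi]$. Here $\Psi(a)$ is a matrix of third derivatives of $\psi$. Each of $x$ and $y$ is $a$ tensored with copies of $\hat a$ or its conjugate, with three copies between them. Such a block has norm at most $\sup\|\Psi\|\,\|\nu[xx^\dagger]\|^{1/2}\|\nu[yy^\dagger]\|^{1/2}$. The last two norms are at most $1$. One of $x,y$ has at least three tensor factors, two of which have the same conjugation type. Bounding the projectors on its other factors by the identity shows that its norm is at most $\|\bT\|=\eps$. Hence $\E\|\Phi\|=\tO(\sqrt\eps)$.

\emph{Step 3: Part (b).} By Step 1,
\[
\nu[f_\ell^2]=d\sum_{j\in J_0}\beta_j\big[(\Tr\,\ell F_j)^2+\Tr(\ell F_j\ell F_j)\big]+\vt\|A\|_F^2 .
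\]
Drop the first term in the bracket. For the second, use
\[
d\,\Tr(\ell F_j\ell F_j)=2d\,\Tr(\Gamma^\dagger F_j\Gamma\,A^\dagger F_jA)+2\,\mathrm{Re}\,\Tr[(V_j^\dagger A)^2].
\]
For $j=0$ this is at least $(2-\vt)\|A\|_F^2$, because $\Gamma^\dagger A$ is Hermitian. Summed over $J$ with weights $\beta_j$, the first term on the right is a negligible multiple of $\|A\|_F^2$ by \eqref{eq:direct}. The second is at least $-(2\beta+\vt)\|A\|_F^2$. The total is at least $(2c-\vt)\|A\|_F^2$.
\end{proof}

\subsubsection{The Fisher information on the L}

Call an outcome \emph{common} if $q\ge\theta$ and \emph{rare} otherwise, and let $\com,\rare$ be the two indicators. Define
\[
w=\com/q_0,\qquad I(X)=\nu[wf_X^2],\qquad \omega=1/(q+\theta^2).
\]
Thus $I$ is the Fisher information of the common outcomes, and $w\le(1+2\theta)\omega$.

Choose a smooth invariant cutoff $0\le\chi\le1$, with derivatives through third order $\tO(1)$. It equals $1$ when $q\le\theta$ or $|u|^2\ge K^2$, and $0$ when $q\ge2\theta$ and $|u|^2\le K^2/2$. Equation \eqref{eq:moments} and the gamma tail bound give $\E[\chi(1+|u|^2)^k/q]=\vt$ for fixed $k$. Applying Lemma \ref{lem:op}(a) to $\omega$ and to $\chi(1+|u|^2)$, we find that w.h.p.
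\begin{equation}
\label{eq:weights}
\|M[w]\|\lesssim1,\qquad \|M[\rare]\|\le\|M[\chi(1+|u|^2)]\|\le\vt .
\end{equation}

\begin{lem}
\label{lem:L}
W.h.p., every $\ell\in\sL$ satisfies
\[
\|\ell\|_F^2\lesssim I(\ell),\qquad \nu[\rare f_\ell^2/q_0]\le\vt\,I(\ell),\qquad f_\ell^2\lesssim dq\,I(\ell).
\]
\end{lem}

\begin{proof}
We have $f_\ell^2\le4|u|^2|A^\dagger a|^2$ and $w\ge(1-\chi)/(2K^2)$. Lemma \ref{lem:op}(b) and \eqref{eq:weights} give $2K^2I(\ell)\ge(c-\vt)\|A\|_F^2$. The claims follow from $\|\ell\|_F\le3\|A\|_F$, $|u|^2\lesssim q$ and \eqref{eq:weights}.
\end{proof}

\section{Computing the Loglikelihood Ratio}
\label{sec:compute}

We bound $\lambda$ from above with a dual certificate, as in low-rank matrix recovery \cite{Gross}, and from below with an explicit trial state. Statements about the data are conditional on a $\Gamma$ for which the relevant high-probability events hold.

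\subsection{Separating the L from the kite}

Let $e_1,\dots,e_D$ be an $I$-orthonormal basis of $\sL$, and let $v(a)=(f_{e_k}(a)/q_0(a))_{k\le D}$. Lemma \ref{lem:L} gives
\begin{equation}
\label{eq:v}
\Ez[\com vv^T]=1,\qquad \Ez[\rare vv^T]\le\vt,\qquad |v|^2\lesssim d/q .
\end{equation}
For $\tau\in\mathbb{R}^D$, define $\cR(\tau)=M[\com\,v\cdot\tau]$. Then $\Tr[\cR(\tau)e_k]=\tau_k$, and \eqref{eq:basic} gives
\begin{equation}
\label{eq:R}
\|\cR(\tau)\|=\tO(\sqrt{\eps d}\,|\tau|),\qquad \|\cR(\tau)\|_F=\tO(\sqrt d\,|\tau|).
\end{equation}

The score of a common outcome is $\xi=w\,aa^\dagger$. It satisfies $\Ez(\Tr\,\xi X)^2=I(X)$ and $\Ez\xi^2=dM[w]$. Its least-squares regression on $\com v$ is $\cR(\com v)$. The residual
\[
\txi=\xi-\cR(\com v)
\]
is orthogonal to $\sL$, so it acts on the kernel. It has mean zero, because $\rho_0\in\sL$ makes $\com$ a linear combination of the coordinates of $\com v$. It also satisfies $\|\txi\|_F=\tO(d)$. Any linear functional of $\txi$, or of $\cR(\com v)$, has second moment at most that of the same functional of $\xi$.

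\begin{lem}
\label{lem:var}
W.h.p., $\Ez\txi^2\le\sigma^2(1-B^2+\vt)$ on the kernel, where $\sigma^2=md$.
\end{lem}

\begin{proof}
Let $x$ be a unit vector in the kernel, and put $x_j=V_j^\dagger x$. All sums in this proof run over $J$. The entries of $\xi\Gamma$ are linear functions of $\com v$, so optimality of least squares gives
\[
\Ez|\txi x|^2\le\Ez\Big|\xi x-\sqrt d\sum_j\beta_jF_j\xi\Gamma x_j\Big|^2
\le(1+2\theta)\,\nu\Big[\omega\Big|a(a^\dagger x)-\sqrt d\sum_j\beta_jF_ja\,(u^\dagger x_j)\Big|^2\Big].
\]
The last integral, divided by $d$, equals
\[
x^\dagger M[\omega]x-\frac{2}{\sqrt d}\,\mathrm{Re}\sum_j\beta_j\,x^\dagger M[f_{F_j}\omega]\Gamma x_j+\sum_{j,l}\beta_j\beta_l\,x_j^\dagger\,\nu[f_{F_jF_l}\omega\,uu^\dagger]\,x_l .
\]
Lemma \ref{lem:op}(a) evaluates the first term. Since $M[f_{F_j}]=d\beta_jF_j$, Lemma \ref{lem:cov}(c) replaces $d^{-1/2}M[f_{F_j}\omega]\Gamma$ by $\beta_jV_j\Omega_\omega$, with total squared error $\tO(\eps|J|)$. Lemma \ref{lem:cov}(a) replaces the integral in the third term by $\delta_{jl}\Omega_\omega$, with total squared error $\tO(\sum_{j,l}\|F_jF_l\|_F^2)$. Both errors are $\tO(\eps^2d)$. Uniformly in $x$, the expression therefore equals
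\[
\E\omega\,\Big(1-\sum_j\beta_j|x_j|^2\Big)+\sum_j\beta_j(1-\beta_j)\,x_j^\dagger\Omega_\omega x_j+\vt .
\]
The matrix $\Omega_\omega$ is diagonal. Its entries $\E[\omega|u_b|^2]$ are at most $\E\omega$, because $\omega$ decreases in each of the independent variables $|u_b|^2$. Since $\E\omega\le m$, the expression is at most $m(1-\sum_j\beta_j^2|x_j|^2)+\vt=m\,x^\dagger(1-B^2)x+\vt$.
\end{proof}

A subscript $i$ will denote evaluation at the sample $a_i$.

\begin{lem}
\label{lem:edge}
Fix $\delta$ with $|\delta|\le c^2/4$, and let $t=2(1+\delta)\sigma$. W.h.p., on the kernel,
\[
\frac{1}{\sqrt N}\sum_i\txi_i-t(1-B)\le(-2\delta+\vt)\sigma .
\]
\end{lem}

\begin{proof}
Let $\eta(Y)=\Ez\,\txi Y\txi$, and define $Y$ on the kernel by
\[
Y^{-1}=\sigma\big[(1-B)^2-2\delta B\big]\ge\sigma c^2/2 .
\]
Then $\sigma Y\le1+2c^{-2}\Pi_B$, where $\Pi_B$ projects onto the range of $B$. For unit vectors, \eqref{eq:basic} gives $\Ez|x^\dagger\txi x'|^2=\tO(\eps d)$. Hence $\|\eta(\Pi_B)\|=\tO(\eps^2d^2)\le\vt\sigma^2$. By Lemma \ref{lem:var} and \eqref{eq:identity},
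\begin{equation}
\label{eq:lehner}
Y^{-1}+\eta(Y)-t(1-B)\le\sigma\big[2(1-B)-2\delta B-2(1+\delta)(1-B)+\vt\big]=(-2\delta+\vt)\sigma .
\end{equation}

Before applying \eqref{eq:edge}, we must remove the directions of large variance. We have $\Ez(\Tr\,\txi X)^2\le(2d/\theta)\Tr[X\cC(X)]$. Split $\txi=\xi'+\xi''$, where $\xi'$ is the component in the span of $\{F_j:j\in J_0\}$. By \eqref{eq:slow}, $\|\Ez\xi'^2\|=\tO(\eps d)$. Bernstein's inequality gives $\|N^{-1/2}\sum_i\xi_i'\|\le\vt\sigma$. By Cauchy-Schwarz, replacing $\txi$ with $\Pi^\perp\xi''\Pi^\perp$ changes $\eta(Y)$ by $\tO(\sqrt\eps\,d\,\|Y\|)\le\vt\sigma$.

The summands $N^{-1/2}\Pi^\perp\xi_i''\Pi^\perp$ have $v_0^2\le2\theta d$, $\sigma_0^2\lesssim d$ and $R=\tO(d/\sqrt N)$. The error term in \eqref{eq:edge} is thus $\vt\sigma$, and \eqref{eq:lehner} finishes the proof.
\end{proof}

\subsection{The cost of the two parts}

The offset $t(1-B)$ will be produced by reweighting the samples with a smoothed version of
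\[
h_0(u)=\frac{r-|u|^2}{mq}.
\]
The length and direction of $u$ are independent, with $\E|u|^2=r$ and $\E|u|^{-2}=1/(r-1)$. The matrix $uu^\dagger/q$ depends only on the direction. Hence $\E[|u|^2/q]=(r-1)m$, and
\begin{equation}
\label{eq:h0}
\Omega_{h_0}=0,\qquad \E h_0=1,\qquad \E[qh_0^2]=r/m .
\end{equation}
An offset of $2\sigma$ will therefore cost $4\sigma^2r/m=4rd$, whatever the spectrum.

Fix $\delta$ and $t$ as in Lemma \ref{lem:edge}, and put $\kappa=\theta^{-1/4}\sqrt{d/N}$. Define
\[
h=(1-\chi)\Big(h_0-\frac{u^\dagger Cu}{q}\Big),\qquad y^\circ=\frac{t}{\sqrt N}\,h+\rare\,\frac{\kappa}{q+\kappa},
\]
where the Hermitian matrix $C$ is chosen so that $\Omega_{y^\circ}=0$. This is a linear equation for $C$. Its inverse has norm $\lesssim1$, because
\begin{equation}
\label{eq:coercive}
\E[(1-\chi)(u^\dagger Cu)^2/q]\ge(1-\vt)K^{-2}\|C\|_F^2 .
\end{equation}
Its right side is $\vt$ by \eqref{eq:moments} and \eqref{eq:h0}, so $C=\vt$. Thus $h$ satisfies \eqref{eq:h0} up to errors $\vt$, and $\E[q(h-h_0)^2]=\vt$. Lemma \ref{lem:op}(a) gives, w.h.p.,
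\begin{equation}
\label{eq:Mh}
M[h]=\Pi^\perp-B+\vt .
\end{equation}

Let $s=N^{-1/2}\sum_i(\com v_i-\Ez[\com v])$ be the normalized score in the L. The next lemma says that the two costs add.

\begin{lem}
\label{lem:cost}
W.h.p., $|s|^2=2rd+\vt d$ and $N^{-1}\sum_i\com v_iv_i^T=1+\vt$. Moreover, if $|t'|\lesssim\sqrt d$, then
\[
\frac1N\sum_i\big(t'h_i+\com\,v_i\cdot s\big)^2=\frac{t'^2r}{m}+2rd+\vt d .
\]
\end{lem}

\begin{proof}
By \eqref{eq:v}, $|s|^2$ has mean between $D-1$ and $D$, and variance at most $2D+\tO(d^2/N)$. The second claim is Bernstein's inequality. For the third, expand the square. Lemma \ref{lem:cov}(a) and Chebyshev's inequality give $N^{-1}\sum_ih_i^2=r/m+\vt$. The vector $\Ez[hv]$ has coordinates $\Tr(M[h]e_k)$, so its length is $\vt$ by \eqref{eq:Mh} and Lemma \ref{lem:L}. The sample mean of $hv$ differs from it by $\tO(\sqrt{d/N})$. The cross term is therefore $\vt d$.
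\end{proof}

\subsection{Upper bound}

\begin{prop}
\label{prop:upper}
Fix $\delta$ with $|\delta|\le c^2/4$. W.h.p.\ there are weights $z_i>0$ such that, for every state $\rho$ and $x_i=f_\rho(a_i)/q_0(a_i)$,
\begin{equation}
\label{eq:upper}
2\sum_i\log x_i\le2\sum_i(z_ix_i-1-\log z_i)\le2rd+4(1+\delta)^2rd+\vt d-(4\delta-\vt)\,\sigma\sqrt N\,\Lambda(\rho).
\end{equation}
Over the common samples, $\max|1-z_i|$ is negligible and $\sum(1-z_i)^2\lesssim d$.
\end{prop}

\begin{proof}
Let $\varphi(z)=z-1-\log z\ge0$. The first inequality is $\varphi(z_ix_i)\ge0$. For the second, we use
\begin{equation}
\label{eq:dual}
\sum_i(z_ix_i-1-\log z_i)=\Tr[(\rho-\rho_0)W]+\sum_i\varphi(z_i),\qquad W=\sum_i\frac{z_i\,a_ia_i^\dagger}{q_0(a_i)}-N .
\end{equation}
We choose the weights so that $W$ nearly annihilates the support and obeys Lemma \ref{lem:edge} on the kernel.

\emph{Step 1: The mean.} Since $\Omega_{y^\circ}=0$ and $\E[(y^\circ)^2(|u|^2+|u|^4)]\lesssim d/N$, Lemma \ref{lem:cov} gives
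\[
\|M[y^\circ]\Pi\|_F\lesssim\sqrt{\eps d/N},\qquad \|\Pi M[y^\circ]\Pi\|\lesssim1/\sqrt N .
\]
If $N<d^{3/2}$, set $y=y^\circ$. Otherwise set $y=y^\circ-\com v\cdot\tau_0$ with $\tau_0=\Ez[y^\circ v]$, which makes $M[y]\Pi=0$ exactly. Here $|\tau_0|\lesssim\sqrt{\eps d/N}$, so the correction is bounded pointwise by $\tO(d\sqrt{\eps/N})$. This is negligible when $N\ge d^{3/2}$. By \eqref{eq:R}, the correction changes $M[y]$ by $\tO(\eps d/\sqrt N)\le\vt\sqrt{d/N}$.

In both cases, $\com y$ is uniformly negligible, and
\begin{equation}
\label{eq:mean}
N\|\Pi M[y]\Pi\|\le\vt d,\qquad N^2\|M[y]\Pi\|^2\le\vt d\sqrt{Nd},\qquad \sqrt N\,M[\com y]=t(\Pi^\perp-B)+\vt\sigma .
\end{equation}

\emph{Step 2: Cancelling the noise in the L.} Define
\[
\zeta_j=(1-y_j)v_j-\Ez[(1-y)v],\qquad y_i'=\frac{\com v_i}{N-1}\cdot\sum_{j\ne i}\zeta_j,\qquad z_i=1-y_i-y_i' .
\]
A rare sample has $z_i=q_i/(q_i+\kappa)$. Consequently $|\zeta_j|=\tO(\sqrt{d/\kappa})\le\sqrt N$, and $\Ez\zeta_j\zeta_j^T\le2$. For any fixed $x\in\mathbb{R}^D$ and any set of indices, the scalar Bernstein inequality gives
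\begin{equation}
\label{eq:scalar}
\Pr\Big(\Big|\sum_jx\cdot\zeta_j\Big|>k\sqrt N\,|x|\Big)\le2e^{-k/6}\qquad(k\ge1).
\end{equation}
A union bound shows that $\max_i|y_i'|=\tO(\sqrt{d/N}\log N)$, which is negligible. In particular, all $z_i$ are positive.

The matrix $W$ now decomposes as
\begin{equation}
\label{eq:W1}
W=\sum_j\Big[\frac{(1-y_j)a_ja_j^\dagger}{q_0(a_j)}-M[1-y]-\cR(\zeta_j)\Big]-NM[y]-U,
\end{equation}
where
\[
U=\frac{1}{N-1}\sum_{i\ne j}\big[(v_i\cdot\zeta_j)\,\xi_i-\cR(\zeta_j)\big].
\]
Each bracket in \eqref{eq:W1} is orthogonal to $\sL$. Each summand of $U$ has mean zero in either of its two samples when the other is held fixed.

\emph{Step 3: The support of $\rho_0$.} Since $\|\Pi\xi\Pi\|_F\lesssim1$, a second moment calculation gives $\Ez\|\Pi U\Pi\|_F^2\lesssim d$.

To bound $\|U\|$, let $\mathcal{S}$ be a uniformly random subset of the samples, and let $U_{\mathcal{S}}$ keep only the terms with $i\in\mathcal{S}$ and $j\notin\mathcal{S}$. Then $U$ is four times the average of $U_{\mathcal{S}}$. Condition on $\tau=\sum_{j\notin\mathcal{S}}\zeta_j$. Symmetrization and the noncommutative Khintchine inequality give
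\[
\Ez\|U_{\mathcal{S}}\|\lesssim\frac1N\,\Ez\Big[\max_{i\in\mathcal{S}}|\com v_i\cdot\tau|\;\Big\|\sum_i\xi_i^2\Big\|^{1/2}\Big]=\tO(d\log N).
\]
The last step uses \eqref{eq:scalar}, $\xi_i^2\le(2d/\theta)\xi_i$ and $\Ez\|\sum_i\xi_i\|\lesssim N$. With \eqref{eq:mean} and \eqref{eq:W1}, we conclude that
\begin{equation}
\label{eq:support}
\|\Pi W\Pi\|\le\vt d,\qquad \|\Pi^\perp W\Pi\|^2\le\vt d\sqrt{Nd},\qquad \|U\|\le\vt\sqrt{Nd}.
\end{equation}

\emph{Step 4: The kernel.} Let $\zeta_j^-$ be the centered version of $\rare(1-y_j)v_j$. Separating common and rare samples rewrites \eqref{eq:W1} as
\begin{equation}
\label{eq:W2}
W=\sum_j\txi_j-NM[\com y]-\sum_j\big(y_j\txi_j-\Ez[y\txi]\big)-\sum_j\cR(\zeta_j^-)+W^--U,
\end{equation}
where $W^-=\sum_j\rare z_j\,a_ja_j^\dagger/q_0(a_j)-NM[\rare]$.

The third term has norm at most $\vt\sqrt{Nd}$ by Bernstein's inequality, because $\txi$ vanishes on rare outcomes and $\com y$ is negligible. So does the fourth. Indeed, \eqref{eq:v} gives $\Ez\cR(\zeta^-)^2\le\vt\,\Ez\cR(\com v)^2\le\vt\,\Ez\xi^2$, and \eqref{eq:R} gives $\|\cR(\zeta^-)\|=\tO(d\sqrt{\eps/\kappa})\le\vt\sqrt{Nd}$.

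For $W^-$ we use the shrinkage built into $z_j$, an idea from robust matrix estimation \cite{Minsker}. Let $Q_j=(\kappa/2d)\,\rare z_j\,a_ja_j^\dagger/q_0(a_j)$. On a rare sample this matrix has rank one and norm at most $1-z_j$. Since $e^x-1\le x/(1-x)$ on $[0,1)$, we get $e^{Q_j}\le1+Q_j/z_j$. Hence $\log\Ez e^{Q_j}\le(\kappa/2d)M[\rare]$. Subadditivity of matrix cumulant generating functions \cite{Tropp} gives $\Ez\Tr\exp(\kappa W^-/2d)\le d$. So w.h.p.\ $W^-\le4d(\log d)/\kappa=\vt\sqrt{Nd}$.

The first two terms of \eqref{eq:W2} are controlled by Lemma \ref{lem:edge} and \eqref{eq:mean}. Altogether, on the kernel,
\begin{equation}
\label{eq:kernel}
\Pi^\perp W\Pi^\perp\le(-2\delta+\vt)\,\sigma\sqrt N .
\end{equation}
Every state satisfies $\|\Pi^\perp\rho\Pi\|_1\le\sqrt{\Lambda(\rho)}$. By \eqref{eq:support} and the arithmetic-geometric mean inequality, the off-diagonal blocks contribute at most $\vt d+\vt\sqrt{Nd}\,\Lambda(\rho)$ to $\Tr(\rho W)$. Therefore
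\begin{equation}
\label{eq:linear}
\Tr[(\rho-\rho_0)W]\le\vt d-(2\delta-\vt)\,\sigma\sqrt N\,\Lambda(\rho).
\end{equation}

\emph{Step 5: The cost of the weights.} A rare sample has $\varphi(z_i)\le\kappa^2/(2q_i^2)$. By \eqref{eq:moments}, the rare samples contribute $\lesssim N\kappa^2\theta=\vt d$ in total.

A common sample has $2\varphi(z_i)\le(1+\vt)(y_i+y_i')^2$. On these samples, $y_i+y_i'$ differs from $(th_i+v_i\cdot s)/\sqrt N$ by errors whose squares sum to at most $\vt d$. Besides the factor $N/(N-1)$, there are three sources of error. The correction $\tau_0$ has $N|\tau_0|^2\lesssim\eps d$. The vector $\sum_j\zeta_j-\sqrt N s$ has mean squared length at most $\vt Nd$, by \eqref{eq:v}. These two are converted to sums over samples by the second claim of Lemma \ref{lem:cost}. The omitted terms $j=i$ contribute $\tO(d^2/N)$. Lemma \ref{lem:cost} now gives
\[
2\sum_i\varphi(z_i)\le t^2r/m+2rd+\vt d=4(1+\delta)^2rd+2rd+\vt d .
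\]
Inserting this and \eqref{eq:linear} into \eqref{eq:dual} proves the proposition.
\end{proof}

\subsection{Lower bound}

The trial state puts weight on the leading eigenvectors of the score matrix
\[
H=\sum_iH_i,\qquad H_i=\frac{\xi_i-\Ez\xi}{\sigma\sqrt N}.
\]
We first show that $H$ has a semicircular spectrum, even when viewed along the observed outcomes. Let $\mu$ be the semicircle law on $[-2,2]$, with moments $\mu_k$, and recall that $\hat a=a/\sqrt d$.

\begin{lem}
\label{lem:sc}
For each fixed $k$, w.h.p.
\[
\|H\|\lesssim1,\qquad \frac1d\Tr\,H^k=\mu_k+\vt,\qquad \frac1N\sum_i|\hat a_i^\dagger H^k\hat a_i-\mu_k|\le\vt .
\]
\end{lem}

\begin{proof}
The norms $\|H_i\|$ are uniformly negligible. The map
\[
\eta_1(Y)=N\,\Ez H_1YH_1=\sigma^{-2}\big(M[wf_Y]-M[\com]\,Y\,M[\com]\big)
\]
has $\|\eta_1(1)\|\lesssim1$. By Bernstein's inequality, all fixed moments of $\|H\|$ are $\lesssim1$. The same holds for $H'=H-H_1$. For unit vectors $x,x'$,
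\begin{equation}
\label{eq:H1}
N\,\Ez|H_1x|^2\lesssim1,\qquad N\,\Ez|x^\dagger H_1x'|^2=\tO(\eps).
\end{equation}

Expand $x^\dagger(H^k-H'^k)x$ in powers of $H_1$. Terms with one factor $H_1$ are controlled by the second bound in \eqref{eq:H1}. Terms with more are controlled by the first bound and the smallness of $\|H_1\|$. The Efron-Stein inequality then shows that $x^\dagger H^kx$ has negligible variance, uniformly in $x$. So does $x^\dagger H'^kx$.

Next expand $\Ez H^{k+1}=N\,\Ez[H_1(H'+H_1)^k]$. For terms with at least three factors $H_1$, apply the first bound in \eqref{eq:H1} to the outermost two. These terms have negligible norm, and the others sum to
\[
\sum_{j=0}^{k-1}\Ez\big[\eta_1(H'^j)\,H'^{\,k-1-j}\big].
\]
Work in the norm $\|\cdot\|_F/\sqrt d$, and let $G_j=\Ez H^j$. By \eqref{eq:basic} and the variance bound, $\eta_1(H'^j)-\eta_1(G_j)$ is negligible in mean square. Hence $G_{k+1}=\sum_j\eta_1(G_j)G_{k-1-j}$ up to a negligible error.

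The map $\eta_1$ is positive and self-adjoint, so its induced Frobenius norm is at most $\|\eta_1(1)\|\lesssim1$. Lemma \ref{lem:cov}(b) with $\psi=\com/q$ gives $\|\eta_1(1)-1\|_F\le\vt\sqrt d$. The recursion is thus the Catalan recursion up to errors $\vt$, and induction yields $\|G_k-\mu_k\|_F\le\vt\sqrt d$.

The claim about the trace follows from this and the variance bound. For the last claim, replace $H$ by $H-H_i$, which is independent of $a_i$, and use the variance bound again. It remains to note that, by \eqref{eq:basic} and \eqref{eq:moments},
\[
\Ez|\hat a^\dagger(G_k-\mu_k)\hat a|\le\|q_0\|_2\,\|G_k-\mu_k\|_F/\sqrt d\le\vt .\qedhere
\]
\end{proof}

\begin{prop}
\label{prop:lower}
W.h.p., $\lambda\ge(6-o(1))rd$.
\end{prop}

\begin{proof}
Fix a polynomial $P$, bounded below on $\mathbb{R}$ by a constant $P_{\min}>0$, with $\int P\,\mathrm{d}\mu=1$ and $\bar x=\int xP\,\mathrm{d}\mu\ge1$. Normalizing $1+(2+x)^{2k}$ for large $k$ makes $\bar x$ as close to $2$ as we wish. Define
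\[
X=\frac{P(H)}{d},\qquad \alpha=\frac{\bar x\,r\sigma}{m\sqrt N},\qquad \ell=\frac{1}{\sqrt N}\sum_ks_ke_k,\qquad E=\Big(1-\frac\Pi2\Big)\ell\,\Pi ,
\]
so that $\ell=E+E^\dagger$ and $E\Pi=E$. Let
\[
\Delta=\alpha\Big(X-\frac{\Pi}{r}\Big)+\ell+\frac{2}{p_{\min}}EE^\dagger .
\]
Since $\alpha$ is negligible, $\rho_0+\Delta\ge\frac{p_{\min}}{2}(\Pi+2E/p_{\min})(\Pi+2E/p_{\min})^\dagger\ge0$. The trial state is $\rho_0+\Delta$ divided by its trace.

Put $\Delta_i=f_\Delta(a_i)/q_0(a_i)$. By Lemma \ref{lem:L}, $E^\dagger a_i$ is a linear function of $s$ with norm $\lesssim\sqrt{d/N}$ and rank at most $2r$. The bound \eqref{eq:scalar} also holds for the summands of $\sqrt N s$. Applying it after removing the $i$th summand gives $\max_i|E^\dagger a_i|=\tO(\sqrt{d/N}\log N)$. Thus $|E^\dagger a_i|^2\le\vt\alpha$ for all $i$. We also have $f_X\ge P_{\min}$ and $|f_\ell(a_i)|\lesssim\sqrt{q_i}\,|E^\dagger a_i|$. Completing the square in $\sqrt{q_i}$ shows that $\Delta_i\ge-\vt$ for every sample, common or rare. Consequently
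\begin{equation}
\label{eq:primal}
\lambda\ge2\sum_i\log(1+\Delta_i)-2N\,\Tr\,\Delta\ge2\,\Tr(S\Delta)-(1+\vt)\sum_i\Delta_i^2,
\end{equation}
where
\[
S=\sum_i\frac{a_ia_i^\dagger}{q_0(a_i)}-N=\sigma\sqrt N\,H+S^-
\]
and $S^-$ is the centered contribution of the rare samples.

\emph{The linear term.} Equation \eqref{eq:moments} gives $\Ez\|S^-\|_F^2\le\vt Nd^2$, while $\|X\|_F\lesssim d^{-1/2}$. With Lemma \ref{lem:sc}, this yields $\alpha\Tr(SX)=\bar x^2rd+\vt d$. The variable $\Tr(S\Pi)$ is centered with variance $\lesssim N$, so it contributes $\vt d$. By \eqref{eq:v}, $\Tr(S\ell)=|s|^2+\vt d$. Finally, $S\ge-\sigma\sqrt N\|H\|-NM[\rare]\ge-\vt N$ and $\Tr(EE^\dagger)\lesssim d/N$. Hence
\[
\Tr(S\Delta)\ge\bar x^2rd+2rd-\vt d .
\]

\emph{The quadratic term.} Take $h$ with $\delta=0$. We claim that $\Delta_i$ differs from $(\bar x\sigma h_i+\com v_i\cdot s)/\sqrt N$ by errors whose squares sum to at most $\vt d$. There are four errors.
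\begin{enumerate}
\item Replacing $f_X(a_i)$ by $1$. We have $|f_X|\lesssim1$, and $N^{-1}\sum_iq_i^{-5/2}\lesssim1$ by \eqref{eq:moments}. H\"older's inequality and Lemma \ref{lem:sc} give $N^{-1}\sum_i(f_X(a_i)-1)^2/q_i^2\le\vt$.
\item Replacing $\alpha(1-f_\Pi/r)/q_0$ by $(\alpha m/r)h=\bar x\sigma h/\sqrt N$. This uses $\nu[q(h-h_0)^2]\le\vt$.
\item Dropping the $EE^\dagger$ term, which is at most $\vt\alpha/q_i$ on each sample.
\item Dropping $v_i\cdot s/\sqrt N$ on the rare samples. Given that $a_i$ is rare, $s$ does not depend on its value. So \eqref{eq:v} bounds the expected sum of squares by $\vt d$.
\end{enumerate}
Lemma \ref{lem:cost} gives $\sum_i\Delta_i^2=\bar x^2rd+2rd+\vt d$. By \eqref{eq:primal}, $\lambda\ge(2+\bar x^2)rd-\vt d$ w.h.p. Now let $\bar x$ tend to $2$.
\end{proof}

\subsection{Complete expressions for $\lambda$ and the infidelity}

\begin{proof}[Proof of Theorem \ref{thm:main}]
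Proposition \ref{prop:upper}, with arbitrarily small $\delta>0$, and Proposition \ref{prop:lower} together give \eqref{eq:mainlambda}. Substituting $\rho=\hat\rho$ and \eqref{eq:mainlambda} into \eqref{eq:upper} gives
\[
(4\delta-\vt)\,\sigma\sqrt N\,\Lambda(\hat\rho)\le(8\delta+4\delta^2+o(1))\,rd .
\]
Small positive $\delta$ bounds $\Lambda(\hat\rho)$ from above, and small negative $\delta$ bounds it from below. The result is $\Lambda(\hat\rho)=(2+o(1))rd/(\sigma\sqrt N)$, as claimed in \eqref{eq:mainF}.

For the fidelity, let $\Delta_0=V^\dagger(\hat\rho-\rho_0)V$, which has trace $-\Lambda(\hat\rho)$. We show that $\|\Delta_0\|_F^2$ is a negligible multiple of $\Lambda(\hat\rho)$. Take the weights of Proposition \ref{prop:upper} for some fixed $\delta>0$, with $\rho=\hat\rho$. Since $\lambda\ge0$, Equation \eqref{eq:upper} gives $\sum_i\varphi(z_ix_i)\lesssim d$.

For a Hermitian $r\times r$ matrix $\Xi$ with $\|\Xi\|_F=1$, let $g=\com\,u^\dagger\Xi u/q$, so that $|g|\lesssim1$. The inequality $b(x-1)\le\varphi(x)+b^2$ holds for $|b|\le1/2$. Apply it with $b=\sqrt{d/N}\,g_i$ and $x=z_ix_i$. Since $\sum_ig_i(1-z_i)\lesssim\sqrt{Nd}$, we obtain
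\[
\Tr[(\hat\rho-\rho_0)Q]\lesssim\sqrt{d/N},\qquad Q=\frac1N\sum_ig_iz_i\xi_i .
\]
By Bernstein's inequality, $Q-M[g]$ is negligible. By Lemma \ref{lem:cov}(c), so is $M[g]V-V\Omega_g$. Both statements hold for all $\Xi$ at once, by linearity. Choose $\Xi=\Delta_0/\|\Delta_0\|_F$. Then $\|\Delta_0\|_F\lesssim\Tr(\Delta_0\Omega_g)$ by \eqref{eq:coercive}. Expanding $\Tr[(\hat\rho-\rho_0)Q]$ in blocks gives
\[
\|\Delta_0\|_F\lesssim\sqrt{d/N}+\Lambda(\hat\rho)+d^{-c'}\sqrt{\Lambda(\hat\rho)},
\]
which is the bound we wanted. A Taylor expansion now yields
\[
F(\rho_0,\hat\rho)=\Big(\Tr\sqrt{p^{1/2}(p+\Delta_0)p^{1/2}}\Big)^2=1+\Tr\,\Delta_0+O\big(K^{O(1)}\|\Delta_0\|_F^2\big)=1-(1+o(1))\Lambda(\hat\rho).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mean}]
Almost surely, every outcome has positive probability. At fixed $d$ and $\rho_0$, $\lambda$ then converges in distribution to the squared length $\lambda_\infty$ of the projection of a standard Gaussian vector onto a closed convex cone \cite{Chernoff}. Theorem \ref{thm:main} allows $N$ to grow arbitrarily fast with $d$, so $\lambda_\infty/(rd)\to6$ in probability. Given $\rho_0$, the variable $\sqrt{\lambda_\infty}$ is a 1-Lipschitz function of a standard Gaussian vector and has variance at most one. Hence its conditional second moment is $(6+o(1))rd$ w.h.p. The states of rank $r$ form a smooth manifold near $\rho_0$, to which the Wilks theorem applies. Subtracting its dimension, $2rd-r^2-1$, proves the second claim.
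\end{proof}

\section{Comparison of Specific Measurements}
\label{sec:examples}

\subsection{Measurements that obey the law}

For a projective 2-design, $\bT$ is $2/(d+1)$ times the projector onto the symmetric subspace. So $\eps=2/(d+1)$ and $\beta=1/(d+1)$. This covers Haar-random bases, random Clifford bases, symmetric informationally complete POVMs and complete sets of mutually unbiased bases.

Under tensor products, $\eps$ multiplies and $\beta$ is the largest value among the factors. Measuring each qubit of each copy in an independent, uniformly random Pauli basis therefore has $\eps=(2/3)^n$ and $\beta=1/3$. Both parameters are convex in $\nu$ and invariant under unitary rotations. The measurement thus remains well spread if it is preceded by any known circuit, fixed or random, chosen independently of the state.

For example, take a typical $n$-qubit state with two equal eigenvalues, and $N=2^{1.1n}$ shots in random Pauli bases. Almost all of the $3^n$ settings are never used. Nevertheless, w.h.p.
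\[
\lambda=(12+o(1))\,2^n,\qquad 1-F(\rho_0,\hat\rho)=(2\sqrt2+o(1))\sqrt{2^n/N},
\]
just as for Haar-random bases.

\subsection{Where the law fails}

Some restriction on the state is necessary. Fix a rank-$r$ projector $\Pi$, and let $a=\sqrt r\,x+\sqrt{d-r}\,x'$, where $x$ and $x'$ are independent uniform unit vectors in its range and kernel. This POVM has $\eps\le2/d$ and $\beta\le1/d$, so it is well spread. But the state $\Pi/r$ has the same outcome distribution as the maximally mixed state. That distribution is interior to a family of dimension $d^2-2$, so $\lambda\to\chi^2_{d^2-2}$ as $N\to\infty$.

Some spreading of the measurement is also necessary, since a single basis gives $\lambda\to\chi^2_{d-1}$ for almost every state. Finally, $\lambda\le2\sum_i\log(d/q_0(a_i))$, and the positive part of each term has mean $O(\log d)$. So Equation \eqref{eq:mainlambda} fails for $N\le d^{1-c}$, and the exponent in our sample size condition is optimal.

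\section{Conclusions and Discussion}

For typical mixed states of low rank, the leading term of the Scholten-Blume-Kohout formula holds for every well-spread measurement, once $N\ge d^{1+c}$. The condition number of the Fisher information plays no role. On average over such states, a likelihood ratio region with threshold $Crd$ has coverage tending to one if $C>6$, and to zero if $C<6$.

The same analysis gives the size of the error caused by positivity. To leading order, all of the infidelity of the ML estimate comes from weight placed outside the true support. That weight depends on the spectrum, but it is the same for all well-spread measurements, whether or not they use entangling gates.

Several cases are not covered. Pure states are excluded because $\E[1/q]$ diverges when $r=1$, so that rare outcomes can no longer be treated as a perturbation. We do not treat ranks that grow as a fixed power of $d$, or the heterodyne examples of Ref.~\cite{SBK}. We also do not establish the correction terms in Equation \eqref{eq:sbk}, which are substantial at small $d$ and would be needed to calibrate a test at a prescribed level. The condition $\eps\le d^{-1/2-c}$ is what our error estimates require, and we do not know whether it can be weakened to $\eps\to0$.

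\end{document}
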